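\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}

\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\ZZ{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\OO{\mathcal{O}}
\def\mm{\mathfrak{m}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\sloppy
\title{Sums of symmetric determinants over fields of characteristic two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outside characteristic two, every polynomial is the determinant of a symmetric affine linear matrix pencil. In characteristic two this fails, even for determinants of matrices with a symmetric Bessmertny\u{\i} realization, a class recently characterized by Elsinger, Orzel, and Welters. We measure the failure by the number of such determinants, of unrestricted size, that must be added to obtain a given polynomial. First, over every field of characteristic two, the worst case in $n$ variables is $\Theta(2^n/n^2)$ for both kinds of determinants. The same order holds for symmetric pencils over the integers. Second, a multilinear polynomial with $N$ monomials at pairwise Hamming distance at least $7\log_2(2N)$ requires exactly $N$ summands in characteristic two. This gives exact, exponentially large values for explicit polynomials. Third, over every imperfect field of characteristic two, we construct a polynomial in $2m+1$ variables that requires exactly $\lceil m/2\rceil+1$ determinants of symmetric pencils, although one suffices over a quadratic extension. Thus symmetric determinantal representations can fail to descend by an unbounded margin, whereas symmetric Bessmertny\u{\i} realizations are known always to descend.
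\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $\FF$ is a field and $z=(z_1,\ldots,z_n)$ is a tuple of indeterminates. We write $\FF[z]$ and $\FF(z)$ for the polynomials and rational functions in $z$, and $\FF[z^2]$ and $\FF(z^2)$ for those in $z_1^2,\ldots,z_n^2$. For a subset $S$ of $[n]=\{1,\ldots,n\}$ we put $z^S=\prod_{i\in S}z_i$. The Hamming distance between two subsets is the size $|S\sd S'|$ of their symmetric difference. The first definition below recalls the terminology of \cite{EOW}, and the second introduces the two numbers that we study.

\begin{Def}
A \textbf{symmetric pencil} over $\FF$ is a matrix $A=A_0+z_1A_1+\cdots+z_nA_n$ whose coefficients $A_i$ are symmetric matrices over $\FF$. A polynomial has a \textbf{symmetric determinantal representation {\upshape(}SDR{\upshape)}} if it equals $\det A$ for such a pencil. A square matrix $F$ over $\FF(z)$ has a \textbf{symmetric Bessmertny\u{\i} realization {\upshape(}SBR{\upshape)}} if
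\[
F=A/A_{22}=A_{11}-A_{12}A_{22}^{-1}A_{21}
\]
for a symmetric pencil $A=[A_{ij}]_{i,j=1,2}$ with $\det A_{22}\neq0$.
\end{Def}

\begin{Def}
The \textbf{SDR rank} $\sigma(p)$ of $p\in\FF[z]$ is the least $r$ such that $p$ is a sum of $r$ polynomials with an SDR. The \textbf{SBR rank} $\rho(f)$ of $f\in\FF(z)$ is the least $r$ such that
\[
f=\det F_1+\cdots+\det F_r,
\]
where each $F_j$ has an SBR. In both cases the sizes of the matrices are unrestricted.
\end{Def}

A symmetric pencil has an SBR, so $\rho(p)\leq\sigma(p)$. If $\operatorname{char}(\FF)\neq2$, then $\sigma(p)\leq1$ for all $p$ \cite{HMV,GKKP,Qua} and $\rho(f)\leq 1$ for all $f$ \cite{EOW}. Our main theorem shows how much of this can be recovered in characteristic two by allowing sums.

\begin{theorem}\label{thm:main}
Suppose $\operatorname{char}(\FF)=2$. Then:
\begin{itemize}
\item[{\upshape(a)}] There is a constant $C$, independent of $\FF$, such that for all $n\geq2$,
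\[
\frac{2^{n+1}}{n^2+n+2}\;\leq\;\max_{p\in\FF[z]}\rho(p)\;\leq\;\max_{p\in\FF[z]}\sigma(p)\;\leq\;C\,\frac{2^n}{n^2}.
\]
The upper bound also holds for $\rho(f)$ for every $f\in\FF(z)$.
\item[{\upshape(b)}] Let $\C$ be a family of $N\geq 1$ subsets of $[n]$ with pairwise Hamming distances at least $7\log_2(2N)$. If $p=\sum_{S\in\C}c_Sz^S$ with nonzero $c_S\in\FF[z^2]$, then
\[
\rho(p)=\sigma(p)=N.
\]
\item[{\upshape(c)}] Suppose that $t\in\FF$ is not a square. Let $m\geq1$, $z=(x_1,y_1,\ldots,x_m,y_m,w)$, and
\[
P=\prod_{i=1}^m\,(x_iy_i+w^2+t).
\]
Then $P$ has an SDR over $\FF(\sqrt t\,)$, while over $\FF$,
\[
\rho(P)=1\qquad\text{and}\qquad\sigma(P)=\lceil m/2\rceil+1.
\]
\end{itemize}
\end{theorem}

Statement (a) also determines the cost of not dividing by $2$ in characteristic zero. For $p\in\ZZ[z]$, define $\sigma_{\ZZ}(p)$ in the same way as $\sigma(p)$, using symmetric pencils with integer coefficients.

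\begin{corollary}\label{cor:Z}
If $p\in\ZZ[z]$ has reduction $\bar p\in\FF_2[z]$, then $\sigma(\bar p)\leq\sigma_{\ZZ}(p)\leq\sigma(\bar p)+1$. In particular, the maximum of $\sigma_{\ZZ}$ on $\ZZ[z]$ is $\Theta(2^n/n^2)$.
\end{corollary}

In the following examples, which are justified in Secs.\ \ref{sec:examples} and \ref{sec:vanishing}, $\FF$ is any field of characteristic two. The first concerns two of the counterexamples in \cite{EOW}.

\begin{Ex}\label{ex:small}
The polynomial $z_1z_2$ has $\rho=\sigma=1$, and $z_1z_2+z_3$ has $\rho=\sigma=2$.
\end{Ex}

The next two show that polynomials with very short descriptions can have exponentially large ranks.

\begin{Ex}\label{ex:product}
Let $p_{m,b}=\prod_{i=1}^m(1+z_{i1}z_{i2}\cdots z_{ib})$, a polynomial in $mb$ variables. If $b\geq7(m+1)$, then $\rho(p_{m,b})=\sigma(p_{m,b})=2^m$, so expanding into monomials is optimal. For $b=10$ one still has $\rho(p_{m,10})\geq(3/2)^m$.
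\end{Ex}

\begin{Ex}\label{ex:det}
If $X$ is a $k\times k$ matrix of independent variables, then
\[
(3/2)^{\lfloor k/10\rfloor}\leq\sigma(\det X)\leq2^k.
\]
\end{Ex}

The last one shows that $\sigma$ is not bounded by a function of $\rho$ even over perfect fields, to which statement (c) does not apply.

\begin{Ex}\label{ex:gap}
The polynomial $p=w^{-2}\big[1+\prod_{i=1}^m(1+w^2x_iy_i)\big]$ has $\rho(p)\leq2$ and $\sigma(p)\geq\sqrt m$.
\end{Ex}

The closest earlier work concerns a single summand. Grenet, Monteil, and Thomass\'e \cite{GMT} proved that $z_1z_2+z_3$ has no SDR in characteristic two, and they characterized the multilinear polynomials with an SDR over finite fields of that characteristic. Elsinger, Orzel, and Welters \cite{EOW} characterized the matrices with an SBR. Sinha Babu and Welters \cite{SW} then gave a second proof using partial derivatives and their field of constants $\FF(z^2)$, a point of view that we adopt. We will use the two results below. The first is the characteristic two case of the main theorem of \cite{EOW}, in the form given by \cite[Theorem 1 and Lemma 2]{SW}. The second is \cite[Theorem 3.5]{GMT}.

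\begin{theorem}\label{thm:known}
Suppose $\operatorname{char}(\FF)=2$. Then:
\begin{itemize}
\item[{\upshape(a)}] A square matrix over $\FF(z)$ has an SBR if and only if it is symmetric and its diagonal entries belong to
\[
L=\FF(z^2)+z_1\FF(z^2)+\cdots+z_n\FF(z^2).
\]
\item[{\upshape(b)}] If $M$ is a symmetric matrix over $\FF[z]$ and each diagonal entry has the form $q_0^2+z_1q_1^2+\cdots+z_nq_n^2$ with $q_i\in\FF[z]$, then $\det M$ has an SDR.
\end{itemize}
\end{theorem}

It is also shown in \cite[Theorem 3]{SW} that a matrix over $\FF(z)$ with an SBR over an extension field has one over $\FF$. The introduction of \cite{GMT} anticipates that field extensions are likewise irrelevant for SDRs. Theorem \ref{thm:main}.(c) shows that this is false for inseparable extensions, even though we allow arbitrary affine entries, and that no bounded number of summands repairs it.

Two other lines of work concern sums. For diagonal pencils, the number of summands is the top fan-in of a depth-three arithmetic circuit. Exponential lower bounds for such circuits over fixed finite fields go back to Grigoriev and Karpinski \cite{GK}, and Orzel \cite{Orz} proved a linear lower bound on the border top fan-in over any field of positive characteristic. In addition, Lemma \ref{lem:logder} below describes our summands by linear equations of the kind that define pure spinors \cite{Che}, whose complex counterparts are the fermionic Gaussian states. Exponential lower bounds on the number of Gaussian states in a decomposition were recently obtained in \cite{RS,WWLL,MHOA}. Our Lemma \ref{lem:dim} is a rank argument of the same general kind as those used for Gaussian states, and it is a version of Kayal's method of shifted partial derivatives \cite{Kay}. Hard polynomials built from codes are also familiar from that method \cite{KSS}. We claim no novelty for these principles. What statement (b) adds is an exact value, for symmetric determinants of any size.

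The upper bound in (a) has to be an identity of polynomials over $\FF$ itself, so we cannot take limits or solve equations in an algebraic closure. We instead arrange the equations in triangular form, using the covering codes of Cooper, Ellis, and Kahng \cite{CEK}. (For an earlier use of coverings in the study of generic tensor rank, see \cite{CGG}.) Statement (c) cannot follow from any lower bound that is unchanged by field extension. Its proof combines a lemma on vanishing sums with the order of vanishing of a determinant at an inseparable point. We do not determine the best constant in (a), and the lower bound there is not explicit. The problem from \cite{GMT} of describing all polynomials with $\sigma=1$ is not addressed here.

The paper is organized as follows. In Sec.\ \ref{sec:algebra} we describe the summands and prove Theorem \ref{thm:main}.(a) and Corollary \ref{cor:Z}. In Sec.\ \ref{sec:codes} we prove statement (b) and justify Examples \ref{ex:small}--\ref{ex:det}. Sec.\ \ref{sec:vanishing} contains the lemma on vanishing sums, with Example \ref{ex:gap} as a first application. We use that lemma in Sec.\ \ref{sec:completing} to prove statement (c).

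\section{Symmetric determinant algebra}\label{sec:algebra}

From now on $\operatorname{char}(\FF)=2$, and we abbreviate $\KK=\FF(z^2)$. This is an infinite field containing the square of every element of $\FF(z)$. The monomials $z^S$, $S\subseteq[n]$, form a basis of $\FF(z)$ over $\KK$, and also of $\FF[z]$ over $\FF[z^2]$. The derivations $\partial_i=\partial/\partial z_i$ are $\KK$-linear, they commute, they satisfy $\partial_i^2=0$, and their common kernel is $\KK$. For $0\neq h\in L$ we have
\begin{equation}\label{eq:L}
\partial_ih\in\KK,\qquad h^{-1}=h^{-2}h\in L.
\end{equation}

\subsection{Products and logarithmic derivatives}

\begin{Def}
Let $G$ be the set of nonzero functions of the form $g=c\,h_1\cdots h_s$, where $s\geq0$, $c\in\KK$, and $h_1,\ldots,h_s\in L$. The least possible $s$ is the \textbf{length} $\len(g)$.
\end{Def}

By Theorem \ref{thm:known}.(a), $G$ consists of the nonzero products of scalar functions with an SBR. By \eqref{eq:L} it is a multiplicative group, and
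\[
\len(g^{-1})=\len(g),\qquad\len(gg')\leq\len(g)+\len(g').
\]

\begin{lemma}\label{lem:det}
If $F\in\FF(z)^{k\times k}$ has an SBR and $\det F\neq0$, then $\det F\in G$ and $\len(\det F)\leq k$. Consequently, $\rho(f)$ is the least number of elements of $G$ with sum $f$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=1$ being Theorem \ref{thm:known}.(a). If the diagonal of $F$ is zero, then $F$ is alternating. Its determinant is then the square of its Pfaffian and lies in $\KK$. Otherwise we may assume $F_{11}\neq0$. The Schur complement of this entry is symmetric, with diagonal entries $F_{jj}+F_{1j}^2F_{11}^{-1}\in L$, and so it has an SBR. Its determinant is $F_{11}^{-1}\det F$, which completes the induction. The last assertion follows because every element of $G$ is the determinant of a diagonal matrix with diagonal entries in $L$.
\end{proof}

\begin{lemma}\label{lem:logder}
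For $0\neq g\in\FF(z)$, the following are equivalent:
\begin{itemize}
\item[{\upshape(i)}] $g\in G$;
\item[{\upshape(ii)}] $\partial_ig/g\in L$ for $i=1,\ldots,n$;
\item[{\upshape(iii)}] there are $I\subseteq[n]$ and $c,a_{ij}\in\KK$ such that
\[
g=c\prod_{i\in I}\Big(z_i+a_{i0}+\sum_{j>i}a_{ij}z_j\Big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Logarithmic derivatives turn products into sums. Hence the functions satisfying (ii) form a group $G'$, which contains $G$ by \eqref{eq:L}. Thus (i) implies (ii), and clearly (iii) implies (i).

Suppose that $g\in G'$ is annihilated by $\partial_1,\ldots,\partial_{i-1}$ but not by $\partial_i$. Then $h=g/\partial_ig$ lies in $L$ by \eqref{eq:L}. It satisfies $\partial_jh=0$ for $j<i$, and $\partial_ih=1$ because $\partial_i^2=0$. So $h$ has the form of the $i$th factor in (iii). The quotient $g/h=\partial_ig$ lies in $G'$ and is annihilated by $\partial_1,\ldots,\partial_i$. Starting from any element of $G'$, we perform this step for $i=1,\ldots,n$, skipping $i$ when the current function is already annihilated by $\partial_i$. What remains at the end lies in $\KK$. Therefore (ii) implies (iii).
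\end{proof}

\subsection{Polynomials with an SDR}

Block diagonal matrices show that the polynomials with an SDR are closed under products and under multiplication by constants. They are also closed under affine substitutions of the variables, so such substitutions do not increase $\sigma$. We need a version of Theorem \ref{thm:known}.(b) suited to fields that may be imperfect.

\begin{lemma}\label{lem:sdr}
If $M$ is a symmetric matrix over $\FF[z]$ with diagonal entries in $\FF[z^2]+z_1\FF[z^2]+\cdots+z_n\FF[z^2]$, then $\det M$ has an SDR.
\end{lemma}
\begin{proof}
Each diagonal entry is a sum of terms $\ell_\nu q_\nu^2$, where $\ell_\nu$ has degree at most one and $q_\nu$ is a monomial. Replace each $\ell_\nu$ by a new variable, apply Theorem \ref{thm:known}.(b), and substitute the $\ell_\nu$ back into the resulting pencil.
\end{proof}

\subsection{On the proof of Theorem \ref{thm:main}}

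In this subsection we prove statement (a) and its corollary. We use the following case of \cite[Corollary 8]{CEK}, in which the radius is one and all sets have been replaced by their complements.

\begin{lemma}[Cooper, Ellis, and Kahng]\label{lem:cover}
There is a constant $\gamma$ with the following property. Every set $I$ of size $\nu\geq1$ has a family $\C_I$ of at most $\gamma2^\nu/\nu$ subsets such that each $T\subseteq I$ contains some $S\in\C_I$ with $|T\setminus S|\leq1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}.{\upshape(a)}]
We begin with the upper bound. Split $[n]$ into sets $I$ and $J$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and choose $\C_I,\C_J$ by Lemma \ref{lem:cover}. Let $R$ be the ring generated by $\FF[z^2]$ and the $z_j$ with $j\in J$, and put $\Lambda=\FF[z^2]+\sum_{j\in J}z_j\FF[z^2]$. The covering property of $\C_J$ gives
\begin{equation}\label{eq:R}
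R=\sum_{Q\in\C_J}z^Q\Lambda.
\end{equation}
Write the given polynomial as $p=\sum_{T\subseteq I}p_Tz^T$ with $p_T\in R$. We will solve
\begin{equation}\label{eq:ansatz}
p=\sum_{S\in\C_I}\sum_{Q\in\C_J}\Big[z^Sz^Q\ell_{S,Q}+z^Sz^Q\prod_{i\in I\setminus S}(1+z_i\ell_{S,Q,i})\Big]
\end{equation}
for unknowns $\ell_{S,Q},\ell_{S,Q,i}\in\Lambda$. Both terms in each bracket have an SDR, by Lemma \ref{lem:sdr} and the identity
\[
1+z_i\ell=\det\begin{bmatrix}z_i&1\\1&\ell\end{bmatrix}.
\]

Comparing coefficients of $z^T$ over $R$ turns \eqref{eq:ansatz} into the equations
\begin{equation}\label{eq:triangular}
p_T=\sum_{Q\in\C_J}z^Q\ell_{T,Q}+\sum_{\substack{S\in\C_I\\S\subseteq T}}\sum_{Q\in\C_J}z^Q\prod_{i\in T\setminus S}\ell_{S,Q,i}\qquad(T\subseteq I),
\end{equation}
where the first sum is omitted if $T\notin\C_I$. Say that $\ell_{S,Q}$ belongs to the set $S$, and that $\ell_{S,Q,i}$ belongs to $S\cup\{i\}$. Every unknown in the equation for $T$ belongs to a subset of $T$. Those belonging to $T$ itself occur only in the linear expressions
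\[
\sum_{Q\in\C_J}z^Q\ell_{T,Q}\quad(\text{if }T\in\C_I),\qquad
\sum_{Q\in\C_J}z^Q\ell_{T\setminus\{i\},Q,i}\quad(\text{if }i\in T,\ T\setminus\{i\}\in\C_I).
\]
At least one of these expressions is present, by the covering property of $\C_I$, and by \eqref{eq:R} it can take any value in $R$. Hence the equations \eqref{eq:triangular} can be solved in order of increasing $|T|$. This gives
\[
\sigma(p)\leq2\,|\C_I|\,|\C_J|\leq\frac{2\gamma^22^n}{\lfloor n/2\rfloor\lceil n/2\rceil}\leq9\gamma^2\,\frac{2^n}{n^2}.
\]
For $f=p/q$ with $p,q\in\FF[z]$, we have $f=q^{-2}(pq)$ and $q^{-2}\in\KK$. Thus $\rho(f)=\rho(pq)\leq\sigma(pq)$.

For the lower bound, let $e=1+n(n+1)/2$ and let $r$ be the largest integer with $re<2^n$. Identify $\FF(z)$ with $\KK^{2^n}$ using the basis $z^S$. Each expression in Lemma \ref{lem:logder}.(iii) has at most $e$ parameters. Allowing $c=0$, we see that the functions with $\rho\leq r$ lie in the images of finitely many polynomial maps $\KK^{re}\to\KK^{2^n}$. The $2^n$ components of each map are algebraically dependent over $\KK$. So there is a nonzero polynomial $\Phi$ over $\KK$ that vanishes on all these images. As $\FF[z^2]$ is an infinite subset of $\KK$, there is a point of $\FF[z^2]^{2^n}$ at which $\Phi$ is nonzero. This point is a polynomial $p\in\FF[z]$ with $\rho(p)\geq r+1\geq2^n/e$.
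\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Z}]
Reduction modulo $2$ gives the first inequality. For the second, lift the pencils in a shortest decomposition of $\bar p$ to symmetric integer pencils. The sum of their determinants differs from $p$ by $2q$ for some $q\in\ZZ[z]$, so it suffices to represent $2q$.

We can write $q=a^TB^{-1}b$, where $a,b$ are integer vectors and $B$ is an integer pencil with $\det B=1$. Indeed, for a term $cz_{i_1}\cdots z_{i_d}$, take $B$ upper bidiagonal with unit diagonal and superdiagonal $-z_{i_1},\ldots,-z_{i_d}$, and take $a=ce_1$, $b=e_{d+1}$. For a sum of terms, take direct sums. As in the symmetrization lemma of \cite{EOW}, we then have
\[
\det\begin{bmatrix}0&a^T&b^T\\a&0&B^T\\b&B&0\end{bmatrix}=\pm2a^TB^{-1}b=\pm2q.
\]
An extra diagonal entry $-1$ corrects the sign if necessary.
\end{proof}

\section{Obstructions for polynomials supported on a code}\label{sec:codes}

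The goal of this section is to prove Theorem \ref{thm:main}.(b). In Subsec.\ \ref{sec:dim} we bound the dimension of the space generated from a function by short words in the operators $z_i$ and $\partial_i$. In Subsec.\ \ref{sec:separated} we show that, when the monomials are far apart, most such words of a suitable form isolate a single monomial. The examples are treated in Subsec.\ \ref{sec:examples}.

\subsection{A dimension bound}\label{sec:dim}

For $f\in\FF(z)$, define subspaces over $\KK$ by $V_0(f)=\KK f$ and
\[
V_{s+1}(f)=V_s(f)+\sum_{i=1}^nz_iV_s(f)+\sum_{i=1}^n\partial_iV_s(f).
\]

\begin{lemma}\label{lem:dim}
For all $s\geq0$, we have $\dim_{\KK}V_s(f)\leq\rho(f)\sum_{j\leq s}\binom nj$.
\end{lemma}
\begin{proof}
Let $L_s$ be the $\KK$-span of the $z^U$ with $|U|\leq s$. Then $L\cdot L_s\subseteq L_{s+1}$ and $\partial_iL_s\subseteq L_s$. If $g\in G$ and $a\in L_s$, Lemma \ref{lem:logder} gives
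\[
\partial_i(ag)=\Big(\partial_ia+a\,\frac{\partial_ig}{g}\Big)g\in L_{s+1}g.
\]
By induction, $V_s(g)\subseteq L_sg$, and the latter space has dimension $\sum_{j\leq s}\binom nj$. The result now follows from Lemma \ref{lem:det} and the inclusion $V_s(f+f')\subseteq V_s(f)+V_s(f')$.
\end{proof}

\subsection{Separated supports}\label{sec:separated}

If $f=\sum_Sc_Sz^S$ with $c_S\in\KK$, we write $\supp f=\{S:c_S\neq0\}$.

\begin{Def}
Let $\C$ be a family of subsets of $[n]$. A set $U\subseteq[n]$ \textbf{singles out} $S$ if $S\in\C$ and $S'\cap U\neq S\cap U$ for every other $S'\in\C$. For $T\subseteq[n]$, let $d_{\C}(T)$ be the least size of a set $U$ that singles out $T\sd U$, and let $d_{\C}(T)=\infty$ if there is none. Put
\[
\kappa(\C)=\Big(\frac45\Big)^n\sum_{T\subseteq[n]}4^{-d_{\C}(T)}.
\]
\end{Def}

\begin{lemma}\label{lem:kappa}
For every $f\in\FF(z)$, we have $\rho(f)\geq\kappa(\supp f)$.
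\end{lemma}
\begin{proof}
Let $\C=\supp f$. The operator $\varepsilon_i=z_i+z_i^2\partial_i$ maps $V_s(f)$ into $V_{s+1}(f)$. It sends $z^S$ to $z^{S\cup\{i\}}$ if $i\notin S$, and to zero if $i\in S$. Hence the operator
\[
\prod_{i\in U\cap S}\partial_i\prod_{i\in U\setminus S}\varepsilon_i
\]
sends $z^S$ to $z^{S\sd U}$, and it annihilates $z^{S'}$ whenever $S'\cap U\neq S\cap U$. If $U$ singles out $S$, applying this operator to $f$ shows that $z^{S\sd U}\in V_{|U|}(f)$. By Lemma \ref{lem:dim},
\[
\#\{T:d_{\C}(T)\leq s\}\leq\rho(f)\sum_{j\leq s}\binom nj\qquad(s\geq0).
\]
Multiplying by $\frac34\,4^{-s}$ and summing over $s$ gives $\sum_T4^{-d_{\C}(T)}\leq\rho(f)(5/4)^n$.
\end{proof}

The next estimate is the usual union bound for decoding errors, applied both to identifying a word from a subset of its coordinates and to nearest neighbor decoding.

\begin{lemma}\label{lem:union}
For every family $\C$,
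\[
\kappa(\C)\geq|\C|-2\sum_{S\neq S'}\Big(\frac45\Big)^{|S\sd S'|},
\]
where the sum is over ordered pairs of distinct members of $\C$.
\end{lemma}
\begin{proof}
For $S\in\C$ and $U\subseteq[n]$, call the pair $(S,U)$ good if
\begin{equation}\label{eq:good}
0<|U\cap(S\sd S')|<\tfrac12|S\sd S'|\qquad\text{for all }S'\in\C\setminus\{S\}.
\end{equation}
Let $(S,U)$ be good and put $T=S\sd U$. The first inequality says that $U$ singles out $S$, so $d_{\C}(T)\leq|U|$. Since
\[
|T\sd S'|=|U|+|S\sd S'|-2|U\cap(S\sd S')|,
\]
the second says that $S$ is the unique member of $\C$ nearest to $T$. Thus different good pairs give different sets $T$.

Now choose $U$ at random, including each element of $[n]$ independently with probability $1/5$. A given set $U$ has probability $(4/5)^n4^{-|U|}$, so
\[
\kappa(\C)\geq\sum_{S\in\C}\Pr[(S,U)\text{ is good}].
\]
Fix $S\neq S'$, and let $d=|S\sd S'|$ and $Y=|U\cap(S\sd S')|$. Then $\Pr[Y=0]=(4/5)^d$, and Markov's inequality gives
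\[
\Pr[Y\geq d/2]\leq2^{-d}\,\mathbb{E}[4^Y]=2^{-d}(8/5)^d=(4/5)^d.
\]
So \eqref{eq:good} fails for this $S'$ with probability at most $2(4/5)^d$. Summing over $S'$ and $S$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}.{\upshape(b)}]
Each term $c_Sz^S$ has an SDR by Lemma \ref{lem:sdr}, so $\sigma(p)\leq N$. Since $(5/4)^7>4$, the hypothesis gives $(4/5)^{|S\sd S'|}\leq(2N)^{-2}$ for distinct $S,S'\in\C$. Lemmas \ref{lem:kappa} and \ref{lem:union} then yield
\[
\rho(p)\geq N-\frac{2N(N-1)}{4N^2}>N-1.
\]
As $\rho(p)$ is an integer, $N\leq\rho(p)\leq\sigma(p)\leq N$.
\end{proof}

The hypothesis of (b) can be met explicitly with $N=2^{\Omega(n)}$. Justesen's binary linear codes \cite{Jus} have, for infinitely many lengths $n$, dimension at least $\alpha n$ and minimum distance at least $\delta n$, where $\alpha,\delta>0$ are constants. For large $n$, any subcode of dimension $\lfloor\min(\alpha n,\delta n/7-1)\rfloor$ can serve as $\C$.

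\subsection{Justifying Examples \ref{ex:small}--\ref{ex:det}}\label{sec:examples}

\begin{proof}[Proof of Example \ref{ex:small}]
Monomials have SDRs, which gives the upper bounds. For $p=z_1z_2+z_3$ we have $\partial_3p/p=p^{-2}(z_1z_2+z_3)\notin L$. Hence $\rho(p)\geq2$ by Lemmas \ref{lem:det} and \ref{lem:logder}.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:product}]
The $2^m$ monomials of $p_{m,b}$ are at pairwise distance at least $b$, so the first assertion is a case of Theorem \ref{thm:main}.(b). For the second, let $\C,\C'$ be families on disjoint ground sets, and let $\C''=\{S\cup S':S\in\C,\ S'\in\C'\}$. If $U$ singles out $S$ in $\C$ and $U'$ singles out $S'$ in $\C'$, then $U\cup U'$ singles out $S\cup S'$ in $\C''$. Hence $\kappa(\C'')\geq\kappa(\C)\kappa(\C')$. By Lemma \ref{lem:union}, the support of each factor of $p_{m,10}$ has $\kappa\geq2-4(4/5)^{10}>3/2$. Lemma \ref{lem:kappa} finishes the proof.
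\end{proof}

\begin{proof}[Proof of Example \ref{ex:det}]
Let $\Pi$ be the permutation matrix of a $10$-cycle. Then $1+z_1\cdots z_{10}=\det(I_{10}+\operatorname{diag}(z_1,\ldots,z_{10})\Pi)$. Thus $p_{\lfloor k/10\rfloor,10}$ is obtained from $\det X$ by substituting a block diagonal matrix for $X$, and the lower bound follows from Example \ref{ex:product}. In characteristic two the determinant equals the permanent, so Ryser's formula \cite{Rys} reads
\[
\det X=\sum_{S\subseteq[k]}\prod_{i=1}^k\sum_{j\in S}X_{ij}.
\]
Each summand is the determinant of a diagonal pencil.
\end{proof}

\section{Vanishing sums of products of SBRs}\label{sec:vanishing}

In this section we show that the terms of a short vanishing sum in $G$ differ from one another by only a few factors. Statements of this type are known for units in function fields \cite{BM} and for products of linear forms \cite{DS}. We use the classical device of dividing by one term and differentiating. It applies here because, for any derivation
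\begin{equation}\label{eq:D}
D=a_1\partial_1+\cdots+a_n\partial_n,\qquad a_1,\ldots,a_n\in\KK,
\end{equation}
and any $g\in G$, Lemma \ref{lem:logder} gives $Dg=hg$ with $h\in L$.

Given finitely many functions outside $\KK$, we can choose $D$ as in \eqref{eq:D} so that it annihilates none of them. Indeed, each function excludes a proper subspace of $\KK^n$, and $\KK$ is infinite. We call a vanishing sum \emph{irreducible} if none of its nonempty proper subsums vanishes.

\begin{lemma}\label{lem:vanishing}
Let $r\geq1$, and let $g_0+\cdots+g_r=0$ be an irreducible vanishing sum of elements of $G$. Then $\len(g_i/g_j)\leq2(r-1)$ for all $i,j$.
\end{lemma}
\begin{proof}
We use induction on $r$. If $r=1$, then $g_0=g_1$. Let $r\geq2$ and fix $i,j$. After relabeling we may assume $i,j<r$, and after dividing by $g_r$ we may assume $g_r=1$. There are two cases.

First, suppose that $c=\sum_{l\in J}g_l$ lies in $\KK$ for some nonempty proper subset $J$ of $\{0,\ldots,r-1\}$. Let $J'$ be the complement of $J$ in this set, so that $c'=\sum_{l\in J'}g_l=c+1$ also lies in $\KK$. By irreducibility, $c$ and $c'$ are nonzero. The two vanishing sums
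\[
c+\sum_{l\in J}g_l=0,\qquad c'+\sum_{l\in J'}g_l=0
\]
are irreducible. For if one of them had a vanishing nonempty proper subsum, then that subsum or its complement would consist of terms $g_l$ only. Both sums have at most $r$ terms. If $i,j$ both lie in $J$ or both lie in $J'$, the induction hypothesis gives the result directly. Otherwise, say $i\in J$ and $j\in J'$, it gives
\[
\len(g_i/g_j)\leq\len(g_i/c)+\len(g_j/c')\leq2(|J|-1)+2(|J'|-1)=2(r-2).
\]

Second, suppose that no nonempty proper subsum of $g_0+\cdots+g_{r-1}$ lies in $\KK$. Choose $D$ that annihilates none of these subsums. Since $r\geq2$, they include the individual terms, so $Dg_l=h_lg_l$ with $0\neq h_l\in L$ for $l<r$. As $Dg_r=0$, we obtain the irreducible vanishing sum $h_0g_0+\cdots+h_{r-1}g_{r-1}=0$. By induction,
\[
\len(g_i/g_j)\leq\len\Big(\frac{h_ig_i}{h_jg_j}\Big)+2\leq2(r-2)+2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Example \ref{ex:gap}]
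The function $w^{-2}$ and the factors $1+w^2x_iy_i=x_i(x_i^{-1}+w^2y_i)$ lie in $G$, so $\rho(p)\leq2$. Setting $w=0$ in the polynomial $p$ gives $q=\sum_ix_iy_i$. Hence $\sigma(p)\geq\sigma(q)\geq\rho(q)$, and we now work in the $2m$ variables of $q$.

Write $q=g_1+\cdots+g_r$ with $g_j\in G$ and $r=\rho(q)$. By minimality, no subsum with two or more terms lies in $\KK$. Choose $D$ that annihilates no subsum lying outside $\KK$. Then $0\neq Dq\in L$, and
\[
Dq+\sum_{g_j\notin\KK}Dg_j=0
\]
is an irreducible vanishing sum of elements of $G$. For $g_j\notin\KK$, Lemma \ref{lem:vanishing} gives $\len(Dg_j/Dq)\leq2(r-1)$. Since $Dq$ and $Dg_j/g_j$ lie in $L$, it follows that $\len(g_j)\leq2r$.

Therefore $q$ is a polynomial over $\KK$ in at most $2r^2$ elements of $L$. Annihilating one element of $L$ is one linear condition over $\KK$ on a derivation \eqref{eq:D}. If $2r^2<2m$, some nonzero derivation of that form would thus annihilate $q$. This is impossible, because the partial derivatives $y_i,x_i$ of $q$ are linearly independent over $\KK$. Hence $r\geq\sqrt m$.
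\end{proof}

\section{Completing the proof of Theorem \ref{thm:main}}\label{sec:completing}

It remains to prove statement (c). Let $t$, $m$, and $z$ be as in that statement, and write
\[
u=w^2+t,\qquad p_i=x_iy_i+u,\qquad P=p_1\cdots p_m.
\]
Since $u\in\KK$, we have $p_i=x_i(y_i+ux_i^{-1})\in G$, and so $P\in G$.

The polynomial $u$ is irreducible in $\FF[w]$ because $t$ is not a square. Hence $x_1,y_1,\ldots,x_m,y_m,u$ generate a maximal ideal of $\FF[z]$. Let $\OO$ be the localization of $\FF[z]$ at this ideal, and let $\mm$ be the maximal ideal of $\OO$. We put $\mm^e=\OO$ for $e\leq0$. Setting all $x_i=y_i=0$ maps $\OO$ to the discrete valuation ring $\OO_0=\FF[w]_{(u)}$, and it maps $\mm$ into $u\OO_0$.

The following lemma says that a symmetric determinant that differs from $P$ by few factors must vanish at $\mm$ to almost twice the order of $P$.

\begin{lemma}\label{lem:corank}
Let $A$ be a symmetric pencil over $\FF$ with $\det A\neq0$. If $\len(P/\det A)\leq s$, then $\det A\in\mm^{2m-s}$.
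\end{lemma}
\begin{proof}
Let $k$ be the corank of $A$ over the field $\OO/\mm$. In a symmetric matrix over a field, the indices of a basis of rows define an invertible principal submatrix. After permuting indices, we therefore have a partition of $A$ in which $\det A_{22}$ is a unit of $\OO$ and $E=A/A_{22}$ is a $k\times k$ matrix with entries in $\mm$. (Either block may be empty, in which case its determinant is $1$.) It follows that
\[
\det A=\det A_{22}\,\det E\in\mm^k,
\]
so it suffices to prove $k\geq2m-s$. Lemma \ref{lem:det} gives $\len(\det E)\leq k$. Hence the function
\[
g=\frac{P}{\det A_{22}}=\frac{P}{\det A}\,\det E
\]
has length at most $s+k$.

For $0\neq f\in\FF(z)$, consider the $2m\times2m$ matrix
\[
H(f)=\big[\partial_a(\partial_bf/f)\big]_{a,b},
\]
where $a,b$ range over the variables $x_1,y_1,\ldots,x_m,y_m$. We have $H(ff')=H(f)+H(f')$, and $H(c)=0$ for $0\neq c\in\KK$. For $0\neq h\in L$, the matrix $H(h)=h^{-2}[(\partial_ah)(\partial_bh)]_{a,b}$ has rank at most one. Therefore
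\begin{equation}\label{eq:rank}
\rank H(g)\leq\len(g)\leq s+k.
\end{equation}

On the other hand, $H(g)=H(P)+H(\det A_{22})$. The second matrix has entries in $\OO$, since $\det A_{22}$ is a unit and $\OO$ is closed under differentiation. The first is block diagonal, with blocks
\[
\frac1{p_i^2}\begin{bmatrix}y_i^2&u\\u&x_i^2\end{bmatrix},\qquad i=1,\ldots,m.
\]
None of the denominators becomes zero when we set all $x_i=y_i=0$. This substitution turns $uH(g)$ into $\Omega+uB$, where $B$ has entries in $\OO_0$ and $\Omega$ is the direct sum of $m$ copies of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Since $\det(\Omega+uB)\equiv1\pmod u$, the matrix $H(g)$ has rank $2m$. By \eqref{eq:rank}, $k\geq2m-s$.
\end{proof}

For the matching upper bound, we place $P$ on a curve of low degree that contains infinitely many polynomials with an SDR.

\begin{lemma}\label{lem:curve}
There is a polynomial $Q(\lambda)\in\FF[z][\lambda]$ of degree at most $\lceil m/2\rceil$ in $\lambda$ such that $Q(0)=P$ and $Q(t+a^2)$ has an SDR over $\FF$ for every $a\in\FF$.
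\end{lemma}
\begin{proof}
Let $a\in\FF$, $\lambda=t+a^2$, and $v=w+a$. Then $\lambda\neq0$ and $v^2=u+\lambda$. Expanding the determinant gives
\begin{align*}
&\lambda^{-2}\det\begin{bmatrix}
\lambda x_1&\lambda v&\lambda&0\\
\lambda v&\lambda y_1&0&\lambda\\
\lambda&0&x_2&v\\
0&\lambda&v&y_2
\end{bmatrix}\\
&\qquad=x_1y_1x_2y_2+v^2(x_1y_1+x_2y_2)+\lambda(x_1x_2+y_1y_2)+v^4+\lambda^2\\
&\qquad=p_1p_2+\lambda(x_1+y_2)(y_1+x_2).
\end{align*}
Thus the last polynomial has an SDR. So does
\[
p_m+\lambda=\det\begin{bmatrix}x_m&v\\v&y_m\end{bmatrix}.
\]
We may therefore take
\[
Q(\lambda)=\prod_{i=1}^{\lfloor m/2\rfloor}\big[p_{2i-1}p_{2i}+\lambda(x_{2i-1}+y_{2i})(y_{2i-1}+x_{2i})\big]
\]
when $m$ is even, and this product multiplied by $p_m+\lambda$ when $m$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}.{\upshape(c)}]
We have seen that $P\in G$, so $\rho(P)=1$. Over $\FF(\sqrt t\,)$,
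\[
p_i=\det\begin{bmatrix}x_i&w+\sqrt t\\w+\sqrt t&y_i\end{bmatrix},
\]
and hence $P$ has an SDR over that field.

The field $\FF$ is imperfect and therefore infinite, so the values $t+a^2$ form an infinite set. Lagrange interpolation at $\lceil m/2\rceil+1$ of these values expresses $P=Q(0)$ as an $\FF$-linear combination of the corresponding polynomials in Lemma \ref{lem:curve}. Thus $\sigma(P)\leq\lceil m/2\rceil+1$.

Conversely, write $P=g_1+\cdots+g_r$, where $r=\sigma(P)$ and each $g_j$ has an SDR over $\FF$. By minimality, no nonempty subsum of the $g_j$ vanishes. Hence $P+g_1+\cdots+g_r=0$ is an irreducible vanishing sum, and its terms lie in $G$ by Lemma \ref{lem:det}. Lemma \ref{lem:vanishing} gives $\len(P/g_j)\leq2(r-1)$ for every $j$. By Lemma \ref{lem:corank}, every $g_j$ lies in $\mm^{2m-2(r-1)}$, and so does their sum $P$. Setting all $x_i=y_i=0$ sends $P$ to $u^m$, which has valuation $m$ in $\OO_0$. Therefore $m\geq2m-2(r-1)$, that is, $r\geq m/2+1$. Since $r$ is an integer, $\sigma(P)=\lceil m/2\rceil+1$.
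\end{proof}

\end{document}
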